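\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKc}{\mathcal{K}^{\mathsf{con}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\CSD}{\mathsf{CSD}}
\newcommand{\CSR}{\mathsf{CSR}}

\begin{document}

\title{A Short Proof of the Detection and Recovery\\ Thresholds for Hidden Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dadon, Huleihel and Bendory gave statistical and computational thresholds for detecting $m$ disjoint $k\times k$ submatrices of mean $\lambda$ in an $n\times n$ Gaussian matrix, and for locating them when their indices are consecutive. We give a short, self-contained proof of these thresholds. The main step is one inequality: if $\eta=10\lambda^2(m^2k^4/n^2+\min\{D,k\})$ is less than one, then the degree-$D$ likelihood ratio has squared norm at most $1/(1-\eta)$. Finite $D$ gives the low-degree lower bound, and $D=\infty$ gives the information-theoretic one. We prove the inequality by comparing consecutive terms of the Hermite expansion, using symmetry and one double count. The proof covers the original uniform prior and the whole range $mk\le n$. It does not use the negative association claim on which the original proof rests.
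\end{abstract}

\section{Introduction}

This paper concerns an $n\times n$ matrix of Gaussian noise in which the means of $m$ disjoint $k\times k$ submatrices may have been raised by $\lambda$. \emph{Detection} asks whether this has happened, and \emph{recovery} asks where. The submatrices have either arbitrary row and column indices or, as in models of particle picking in cryo-electron microscopy, consecutive ones.

For one submatrix, the detection boundary was found by Butucea and Ingster \cite{BI}, and evidence of a computational barrier was given in \cite{MW,BBH}. Recovery of several submatrices with arbitrary indices was studied in \cite{CX,CLR}. Dadon, Huleihel and Bendory \cite{DHB} treated detection for growing $m$, as well as the consecutive model. Their main result is summarized in Table~\ref{tab}. An extension to inhomogeneous signals appears in \cite{OJBH}.

The difficult part is the pair of detection lower bounds. Following the second moment method (see \cite{ABDL}), the proof in \cite{DHB} draws two independent plantings $(B_\ell)$ and $(B'_\ell)$ and studies the $m\times m$ table of their overlaps. It decouples the table by negative association, and then estimates hypergeometric generating functions for one bound and Bell numbers for the other. However, the table need not be negatively associated. For $k=1$ and $m=2$, the events $B_1=B_1'$ and $B_2=B_2'$ each have probability $n^{-2}$, while their intersection has probability $n^{-2}(n^2-1)^{-1}$.

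This gap was noted by Choi, Patil and Rinaldo \cite{CPR}. For vertex-disjoint cliques, they prove a statistical bound by conditional negative association and iterated conditioning, and a low-degree bound by a separate moment comparison. Zheng and Wang \cite{ZW} obtain minimax lower bounds for general block shapes by expanding in joint factorial moments of the table. They use specially chosen priors whose blocks are disjoint along one or both axes. These are the closest proofs we know. Neither is for the prior of \cite{DHB}, under which blocks may share rows or columns.

\paragraph{Main contributions.}
Our proof does not use the overlap table. We ask instead what is learned about the planted set $K$ from knowing that it contains $d$ given cells. Apart from a factor $\lambda^2/(d+1)$, the ratio of consecutive terms in the Hermite expansion of the second moment is at most the sum of the squared conditional inclusion probabilities. Symmetry bounds this sum once we know the expected number of planted cells in a row, and a double count bounds that expectation. Both lower bounds then follow by summing the same geometric series. The whole argument is in Section~\ref{sec:core}.

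The same ratio bound handles consecutive detection and the impossibility of correlated recovery. We also give short proofs of the remaining theorems of \cite{DHB}, and keep its theorem numbers. Three of its statements fail as printed in some parameter ranges. Remarks~\ref{r:log}, \ref{r:deg} and \ref{r:cor} give the corrections and show that they are necessary. None of them changes Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|c|}
\hline
Type & Impossible & Hard & Easy\\ \hline
$\SD$ & $\lambda\ll\frac{n}{mk^2}\wedge\frac1{\sqrt k}$ & $\frac1{\sqrt k}\ll\lambda\ll1\wedge\frac{n}{mk^2}$ & $\lambda\gg1\wedge\frac{n}{mk^2}$\\ \hline
$\CSD$ & $\lambda\ll\frac1k$ & none & $\lambda\gg\frac1k$\\ \hline
$\CSR$ & $\lambda\ll\frac1{\sqrt k}$ & none & $\lambda\gg\frac1{\sqrt k}$\\ \hline
\end{tabular}
\caption{The thresholds of \cite{DHB} for submatrix detection, consecutive submatrix detection, and exact consecutive submatrix recovery. ``Hard'' means that detection is possible but the low-degree norm stays bounded.}
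\label{tab}
\end{table}

The tools are classical. The Hermite formula for the low-degree norm is from \cite{Hop,KWB}. Bounding a moment by adding one element at a time is familiar from Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}, and our double count is an instance of McKay's switching method \cite{McK}. Scanning a coarse grid is a standard device \cite{ADH}, as is ruling out recovery by a second moment bound \cite{BMVVX}. What we add is the direct bound on conditional inclusion probabilities, and the two-piece switching that makes it valid up to $mk=n$.

\paragraph{Notation.}
Elements of $[n]^2$ are called \emph{cells}. For a matrix $X$ and a set of cells $F$, let $X(F)=\sum_{e\in F}X_e$. We write $a\wedge b=\min\{a,b\}$, and $a\ll b$ if $a\le n^{-\varepsilon}b$ for some fixed $\varepsilon>0$ and all large $n$. Limits are taken as $n\to\infty$, and $m,k,\lambda,D$ may depend on $n$. Logarithms are natural. The standard normal distribution function is $\Phi$, and we freely use $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. Throughout, $\lambda>0$, $mk\le n$, and
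\[
\rho=\frac{mk^2}{n}\le k .
\]

\section{Problem Formulation}

A \emph{block} is a set $S\times T\subset[n]^2$ with $|S|=|T|=k$. It is a \emph{square} if $S$ and $T$ are intervals. Let $\cK$ be the family of unions of $m$ pairwise disjoint blocks, and $\cKc$ the family of unions of $m$ pairwise disjoint squares. Disjointness refers to cells only. Let $Z$ be an $n\times n$ matrix of independent standard normal entries.

\subsection{The detection problem}

\begin{definition}[Detection]
The problem $\SD$ is to test
\[
\cH_0:\ X=Z\qquad\text{against}\qquad\cH_1:\ X=\lambda\mathbf 1_K+Z,
\]
where $K$ is uniform on $\cK$ and independent of $Z$. The problem $\CSD$ is the same with $\cKc$ in place of $\cK$.
\end{definition}

The \emph{risk} of a test is the sum of its two error probabilities. The smallest possible risk is $1-d_{\mathsf{TV}}(\pr_{\cH_0},\pr_{\cH_1})$.

\subsection{The recovery problem}

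\begin{definition}[Recovery]
In $\CSR$ one observes $X=\lambda\mathbf 1_K+Z$ with $K\in\cKc$ and outputs a set $\hat K$ of at most $mk^2$ cells. Recovery is \emph{exact} if $\max_K\pr(\hat K\ne K)\to0$. It is \emph{correlated} if $\E|\hat K\cap K|=\Omega(mk^2)$.
\end{definition}

We call $K$ \emph{separated} if no square meets two of its planted squares. The separation assumption of \cite{DHB} implies this property.

\section{Main Results}

\subsection{The detection problem}

\paragraph{Upper bounds.}
Given a family $\cF$ of sets of cells, all of size $s$, consider the test that rejects $\cH_0$ when $\max_{F\in\cF}X(F)\ge\tau\sqrt s$. We use the four families below, with $\tau=\Delta/2$. Here $h=\lceil k/2\rceil$, and a \emph{tile} is a product of two subsets of $[n]$ of the form $\{th+1,\dots,(t+1)h\}$, with $t$ an integer.
\begin{center}
\begin{tabular}{l|l|c|c}
Test & $\cF$ & Bound on $|\cF|$ & $\Delta$\\ \hline
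sum & the whole matrix & $1$ & $\lambda\rho$\\
scan & all blocks & $(en/k)^{2k}$ & $\lambda k$\\
tile & all tiles & $(2n/k)^2$ & $\lambda h$\\
maximum & all single cells & $n^2$ & $\lambda$
\end{tabular}
\end{center}
All but the scan test run in polynomial time.

\begin{theorem}[Detection upper bounds]\label{t:up}
The risk tends to zero for
\begin{enumerate}
\item the sum test in $\SD$ and $\CSD$, if $\lambda=\omega(n/(mk^2))$;
\item the scan test in $\SD$, if $\lambda=\omega\big(\sqrt{\log(en/k)/k}\big)$;
\item the tile test in $\CSD$, if $\lambda=\omega\big(\sqrt{\log(en/k)}/k\big)$;
\item the maximum test in $\SD$ and $\CSD$, if $\lambda=\omega(\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

\begin{rmk}\label{r:log}\normalfont
In \cite{DHB} the logarithm is $\log(n/k)$, which has the same order unless $k/n$ approaches one. In that case the printed item 3 contradicts Theorem~\ref{t:low}: take $k=n-1$ and $\lambda=n^{-5/4}$. For $n/2<k<n$, the printed hypothesis of item 2 forces $\lambda k\to\infty$, so the sum test succeeds. We use tiles because the threshold of the consecutive scan in \cite{DHB} involves $\log n$ rather than $\log(n/k)$.
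\end{rmk}

\paragraph{Lower bounds.}
The first three tests are optimal up to the logarithmic factors.

\begin{theorem}[Information-theoretic lower bounds]\label{t:low}
We have $d_{\mathsf{TV}}(\pr_{\cH_0},\pr_{\cH_1})\to0$
\begin{enumerate}
\item in $\SD$, if $\lambda=o\big(\frac{n}{mk^2}\wedge\frac1{\sqrt k}\big)$;
\item in $\CSD$, if $\lambda=o(1/k)$.
\end{enumerate}
\end{theorem}

\paragraph{Computational lower bounds.}
Let $L=d\pr_{\cH_1}/d\pr_{\cH_0}$, and let $\|\cdot\|$ be the norm of $L^2(\pr_{\cH_0})$. Write $L^{\le D}$ for the orthogonal projection of $L$ onto polynomials of degree at most $D$, with $L^{\le\infty}=L$.

\begin{theorem}[Computational lower bound]\label{t:deg}
Consider $\SD$ and let $D\ge1$. If $\lambda=o\big(\frac{n}{mk^2}\wedge\frac1{\sqrt D}\big)$, then $\|L^{\le D}\|\to1$. In particular, this holds for every $D=n^{o(1)}$ when $\lambda\ll1\wedge\frac{n}{mk^2}$. If $\lambda=\omega(n/(mk^2))$, then $\|L^{\le D}\|\to\infty$.
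\end{theorem}

\begin{rmk}\label{r:deg}\normalfont
The statement in \cite{DHB} allows any $D=\Omega(\log n)$, and omits the condition $\lambda\ll1$ that appears in its table. Both restrictions are needed. Section~\ref{sec:deg} shows that if $\lambda\gg k^{-1/2}$, the norm diverges at a degree of order $\log n+\lambda^{-2}\log^2n$. So our range $D=o(\lambda^{-2})$ is optimal up to logarithmic factors.
\end{rmk}

The low-degree conjecture \cite{Hop,KWB} predicts that no polynomial-time test has vanishing risk if the norm is bounded at some degree $D\ge(\log n)^{1+\varepsilon}$. Its stronger form rules out time $n^{O(\log n)}$ if the norm is bounded at all polylogarithmic degrees. It is used only in the following immediate consequence.

\begin{corollary}
Let $\lambda\ll1\wedge\frac n{mk^2}$. If the conjecture holds for $\SD$, no polynomial-time test has vanishing risk. Under its stronger form, neither does any test running in time $n^{O(\log n)}$.
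\end{corollary}

Both lower bounds come from one estimate.

\begin{prop}\label{p:main}
Let $D\in\{1,2,\dots,\infty\}$, and put
\[
\eta=10\lambda^2\big(\rho^2+(D\wedge k)\big)\ \text{ in }\SD,\qquad \eta=10\lambda^2k^2\ \text{ in }\CSD.
\]
If $\eta<1$, then $\|L^{\le D}\|^2\le1/(1-\eta)$.
\end{prop}

\paragraph{Phase diagrams.}
Let $k=\Theta(n^\beta)$, $m=\Theta(n^\gamma)$ and $\lambda=\Theta(n^{-\alpha})$ with $\alpha>0$. Then $\SD$ is easy for $\alpha<2\beta+\gamma-1$, hard for $2\beta+\gamma-1<\alpha<\beta/2$, and impossible when $\alpha$ exceeds both of these bounds. The problem $\CSD$ passes from easy to impossible at $\alpha=\beta$.

\subsection{The recovery problem}

\paragraph{Upper bounds.}
The maximum likelihood (ML) estimator maximizes $X(K')$ over $K'\in\cKc$. The \emph{peeling} estimator of \cite{DHB} picks $m$ squares in turn, each maximizing $X(B)$ among the squares $B$ disjoint from the earlier picks.

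\begin{theorem}[Recovery upper bounds]\label{t:recup}
Let $C_0=208$.
\begin{enumerate}
\item If $\lambda^2k\ge C_0\log n$, the ML estimator achieves exact recovery.
\item If $\lambda^2k\ge C_0\log n$, peeling achieves exact recovery, uniformly over separated $K$.
\item If $\lambda^2k^2\ge C_0\log n$, peeling achieves correlated recovery, uniformly over separated $K$.
\end{enumerate}
\end{theorem}

\paragraph{Lower bounds.}
The converse statements hold for every estimator.

\begin{theorem}[Recovery lower bounds]\label{t:reclow}
Let $k<n$.
\begin{enumerate}
\item If $\lambda^2k\le\frac1{10}\log m$, then $\max_K\pr(\hat K\ne K)>\frac12$. If $\lambda^2k\to0$, this maximum is at least $\frac12-o(1)$ for every $m$.
\item If $\lambda=o(1/k)$ and $k=o(n)$, then $\E|\hat K\cap K|=o(mk^2)$ for $K$ uniform on $\cKc$.
\end{enumerate}
\end{theorem}

\begin{rmk}\label{r:cor}\normalfont
In \cite{DHB} the overlap is maximized over $K$, so a constant estimator would achieve correlated recovery. We therefore prove achievability in the worst case and impossibility on average. The condition $k=o(n)$ is also necessary. Without any data, the $mk^2$ likeliest cells have expected overlap at least $mk^2\cdot mk^2/n^2$.
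\end{rmk}

\section{Proofs}

\subsection{Proof of Theorem~\ref{t:up}}

In each case, every admissible $K$ has some $F\in\cF$ with $\lambda|F\cap K|/\sqrt s\ge\Delta$. For tiles, this holds because any $k\ge2h-1$ consecutive indices contain one of the grid intervals. By the union bound, for $0\le\tau\le\Delta$ the risk is at most
\[
|\cF|\,e^{-\tau^2/2}+e^{-(\Delta-\tau)^2/2}.
\]
Each hypothesis gives $\Delta^2=\omega(1+\log|\cF|)$, so the risk vanishes for $\tau=\Delta/2$. For $k<n$, the same bound covers the scan threshold $\tau^2=(4+\delta)\log\binom nk$ of \cite{DHB}, with $\delta>0$ fixed.\qed

\subsection{Proof of Proposition~\ref{p:main} and Theorem~\ref{t:low}}\label{sec:core}

For a set $A$ of cells, let $p(A)=\pr(A\subset K)$. When $p(A)>0$, define
\[
q_e=\pr(e\in K\mid A\subset K),\qquad Q(A)=\sum_{e\in[n]^2}q_e^2 .
\]
Note that $\sum_eq_e=mk^2$.

The orthonormal Hermite polynomials $H_r$ satisfy $e^{\lambda x-\lambda^2/2}=\sum_r\lambda^rH_r(x)/\sqrt{r!}$. Put $L_K=\prod_{e\in K}e^{\lambda X_e-\lambda^2/2}$. For a multi-index $\nu$, put $H_\nu=\prod_eH_{\nu_e}(X_e)$. Then
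\[
L=\E_KL_K=\sum_\nu\frac{\lambda^{|\nu|}}{\sqrt{\nu!}}\;p(\operatorname{supp}\nu)\,H_\nu .
\]
A multi-index with $|\nu|=d$ arises from $d!/\nu!$ sequences of $d$ cells. Parseval's identity therefore gives
\begin{equation}\label{e:T}
\|L^{\le D}\|^2=\sum_{d=0}^DT_d,\qquad T_d=\frac{\lambda^{2d}}{d!}\sum_{e_1,\dots,e_d}p(\{e_1,\dots,e_d\})^2,\qquad T_0=1 .
\end{equation}
Since $p(A\cup\{e\})=p(A)q_e$, summing over the last cell yields
\begin{equation}\label{e:ratio}
T_{d+1}\le T_d\cdot\frac{\lambda^2}{d+1}\max_{|A|\le d,\ p(A)>0}Q(A).
\end{equation}
We will show that $\lambda^2Q(A)\le\eta(d+1)$ whenever $|A|\le d<D$. Then $T_{d+1}\le\eta T_d$, and Proposition~\ref{p:main} follows by summing a geometric series. Theorem~\ref{t:low} is the case $D=\infty$, because its hypotheses give $\eta\to0$ and
\[
2\,d_{\mathsf{TV}}(\pr_{\cH_0},\pr_{\cH_1})=\E_{\cH_0}|L-1|\le(\|L\|^2-1)^{1/2}.
\]

\subsubsection{Submatrix detection}

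\begin{lemma}\label{l:row}
Suppose that $p(A)>0$ and that row $i$ contains $a$ cells of $A$. Given $A\subset K$, the expected number of cells of $K$ in row $i$ is at most $k(a+2)$. The same holds for columns.
\end{lemma}

\begin{proof}
For each $K\in\cK$ containing $A$, fix a decomposition into blocks. The blocks cut each row of $K$ into disjoint \emph{pieces} of $k$ cells. The \emph{load} of a row is its number of cells divided by $k$, so the loads sum to $mk\le n$. Let $f(K)$ count the pieces in row $i$ that avoid $A$. Row $i$ then has load at most $a+f(K)$. Let $\Omega_z$ be the set of $K\supset A$ having exactly $z$ empty rows other than row $i$.

Given $K\in\Omega_z$ with $z\ge1$, choose two of the $f(K)$ pieces and one of the $z$ empty rows, say $j$. Slide both pieces vertically into row $j$. This replaces $i$ by $j$ in the row sets of two blocks. The blocks stay disjoint and $A$ stays covered, so the result $\tilde K$ lies in $\Omega_{z-1}$.

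The pair $(\tilde K,j)$ determines $K$ and the two pieces, by sliding row $j$ back. Moreover, each $\tilde K$ admits at most $z$ values of $j$. Indeed, row $j$ has load $2$, and apart from row $i$ the set $\tilde K$ has $n-z$ nonempty rows whose loads sum to at most $n$. Hence
\[
z\sum_{K\in\Omega_z}\binom{f(K)}2\le z\,|\Omega_{z-1}| .
\]
On $\Omega_0$ the other rows have total load at least $n-1$, so $f\le1$ there. Cancelling $z$ and summing over $z$ gives $\E[\binom f2\mid A\subset K]\le1$. Since $f\le1+\binom f2$, we get $\E[f\mid A\subset K]\le2$. For columns, transpose.
\end{proof}

\begin{lemma}\label{l:Q}
In $\SD$, if $|A|\le d$, then $Q(A)\le(d^2\wedge3kd)+12\rho d+4\rho^2$.
\end{lemma}

\begin{proof}
If $d>n/2$, then $Q(A)\le\sum_eq_e=\rho n\le2\rho d$. So let $d\le n/2$, and let $R$ and $C$ be the sets of rows and columns that meet $A$. By Lemma~\ref{l:row}, the sum of $q_e$ over the rows in $R$ is at most $k(|A|+2|R|)\le3kd$. The same holds for the columns in $C$.

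The conditional law of $K$ is invariant under permutations of the rows outside $R$ and of the columns outside $C$. There are at least $n/2$ of each. Any row or column contains at most $mk$ cells of $K$, and $K$ has $mk^2$ cells in all. These facts give the following bounds, where the last column is the product of the previous two.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
Region & $\max q_e$ & $\sum q_e$ & $\sum q_e^2$\\ \hline
$R\times C$ & $1$ & $d^2\wedge3kd$ & $d^2\wedge3kd$\\
$R\times C^c$ & $2mk/n$ & $3kd$ & $6\rho d$\\
$R^c\times C$ & $2mk/n$ & $3kd$ & $6\rho d$\\
$R^c\times C^c$ & $4mk^2/n^2$ & $mk^2$ & $4\rho^2$
\end{tabular}
\end{center}
Adding the last column proves the lemma.
\end{proof}

For $d<D$, Lemma~\ref{l:Q} and the inequality $12\rho\le6+6\rho^2$ give
\[
\frac{Q(A)}{d+1}\le3(D\wedge k)+6+10\rho^2\le10\big(\rho^2+(D\wedge k)\big),
\]
as required.

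\subsubsection{Consecutive submatrix detection}

\begin{lemma}\label{l:con}
In $\CSD$, let $|A|\le d$. Then $Q(A)\le10k^2$ if $n\le10k$, and $Q(A)\le4k^2d+3\rho^2$ otherwise.
\end{lemma}

\begin{proof}
The first claim follows from $Q(A)\le mk^2\le nk$. Now let $n>10k$. The decomposition of $K$ into squares is unique: its lexicographically first cell must be a top-left corner, and we can remove that square and repeat. Order the squares at random as $B_1,\dots,B_m$. Given the other squares, $B_\ell$ is then uniform on the positions disjoint from them. The number of such positions is at least
\[
(n-k+1)^2-m(2k-1)^2\ge0.81n^2-4nk\ge n^2/3 .
\]
So, given the others, $B_\ell$ covers any fixed cell with probability at most $3k^2/n^2$.

At most $4k^2d$ cells lie in a common square with a cell of $A$, and they contribute at most $4k^2d$ to $Q(A)$. For any other cell $e$,
\[
p(A\cup\{e\})=\sum_{\ell=1}^m\pr(e\in B_\ell,\ A\subset K\setminus B_\ell)\le\frac{3mk^2}{n^2}\,p(A).
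\]
These cells contribute at most $(3mk^2/n^2)\sum_eq_e=3\rho^2$.
\end{proof}

Since $\rho\le k$, in both cases $Q(A)\le10k^2(d+1)$. This completes the proofs of Proposition~\ref{p:main} and Theorem~\ref{t:low}.\qed

\begin{rmk}\normalfont
The proof also applies when the prior is uniform on collections of disjoint blocks rather than on their unions, as in \cite{OJBH}: count collections in Lemma~\ref{l:row}. For uniformly placed blocks that share no rows and no columns, Lemma~\ref{l:row} is trivial and the switching can be omitted.
\end{rmk}

\subsection{Proof of Theorem~\ref{t:deg}}\label{sec:deg}

The first hypothesis gives $\eta\to0$, so Proposition~\ref{p:main} applies. For the last assertion, symmetry gives $p(\{e\})=mk^2/n^2$, and hence $\|L^{\le D}\|^2\ge T_1=\lambda^2\rho^2\to\infty$.\qed

\medskip
To justify Remark~\ref{r:deg}, suppose that $n\ge3$ and $\lambda^2k\ge20\log n$. Put $s=\lceil20\lambda^{-2}\log n\rceil\le k$ and $d=\lceil5s\log n\rceil\le6s\log n$. Every $K$ contains some $s\times s$ submatrix, so symmetry gives $p([s]^2)\ge n^{-2s}$. Keeping only the sequences inside $[s]^2$ in \eqref{e:T}, we obtain
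\[
T_d\ge(\lambda^2s^2/d)^d\,n^{-4s}\ge e^dn^{-4s}\ge n^s .
\]

\subsection{Proof of Theorem~\ref{t:recup}}

\subsubsection{The ML estimator}

A \emph{segment} is a set of $k$ consecutive cells in one row or one column.

\begin{lemma}\label{l:corner}
Let $B$ be a square with top-left corner $(i,j)$. Let $U$ be a union of disjoint squares other than $B$, whose top-left corners $(x,y)$ satisfy $x+y\ge i+j$. Then $U$ covers at most half of the top edge of $B$, or at most half of its left edge.
\end{lemma}

\begin{proof}
Translate so that $(i,j)=(0,0)$, and put $c=\lfloor(k-1)/2\rfloor$. A square of $U$ that meets the top edge has $-y\le x\le0<y$. It contains $(0,k-1)$, so there is at most one such square. If it covers more than half of the edge, then $y\le c$, and so it contains $(c,c)$. Likewise, if more than half of the left edge is covered, some square of $U$ with $x>0$ contains $(c,c)$. These two squares would be distinct and would overlap.
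\end{proof}

It follows that distinct members of $\cKc$ differ in at least $k/2$ cells of some segment. To see this, discard their common squares and apply the lemma to a remaining square with the smallest $i+j$.

Fix the planted set $K$. We count the $K'\in\cKc$ with $|K\setminus K'|=t>0$. Such a set differs from $K$ in $2t$ cells, so $t\ge k/4$. Start from $G=K$. While $G$ and $K'$ differ in at least $k/4$ cells of some segment, make $G$ agree with $K'$ on that segment. This takes at most $8t/k$ steps, and by the preceding paragraph the final $G$ determines $K'$.

Each step is described by a segment and its intersection with $K'$, which is a prefix together with a suffix. This leaves at most $2n^2(k+1)^2\le n^5$ choices for $n\ge8$. Padding with repetitions of the last step, we find at most $n^{40t/k}$ sets $K'$.

For each of them, $X(K)-X(K')$ is normal with mean $\lambda t$ and variance $2t$. It is nonpositive with probability at most $e^{-\lambda^2t/4}\le n^{-52t/k}$. The error probability is therefore at most
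\[
\sum_{k/4\le t\le n^2}n^{-12t/k}\le1/n .
\]

\subsubsection{The peeling estimator}

By a union bound over at most $n^4$ pairs, with probability at least $1-1/n$ all squares $B,B'$ satisfy
\begin{equation}\label{e:noise}
Z(B)-Z(B')\le\sqrt{20\,|B'\setminus B|\log n}.
\end{equation}
Assume this event holds and that $K$ is separated.

For item 2, suppose that the picks so far are planted squares, and let $B$ be an available square that is not planted. Let $B'$ be the planted square that $B$ meets, or any unpicked planted square if $B$ meets none. Then $B'$ is available and $t=|B'\setminus B|\ge k$. Hence $X(B')-X(B)\ge\lambda t-\sqrt{20t\log n}>0$, and the next pick is planted as well.

For item 3, each pick meets at most one planted square. So at every step some planted square $B'$ is still available, and the pick $B$ satisfies $X(B)\ge X(B')$. By \eqref{e:noise},
\[
\lambda(k^2-|B\cap K|)\le k\sqrt{20\log n}\le\lambda k^2/2 .
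\]
The picks are disjoint, so $|\hat K\cap K|\ge mk^2/2$.\qed

\begin{rmk}\normalfont
Exact recovery is possible in polynomial time without separation. Visit the squares in order of increasing $i+j$. Accept a square if the sums along its top and left edges both exceed $3\lambda k/4$, and then subtract $\lambda$ from its entries. If $\lambda^2k\ge C_0\log n$, the noise on every segment is less than $\lambda k/4$ in absolute value with probability at least $1-4n^2e^{-\lambda^2k/32}\to1$. On that event, Lemma~\ref{l:corner} and induction show that exactly the planted squares are accepted.
\end{rmk}

\subsection{Proof of Theorem~\ref{t:reclow}}

\subsubsection{Exact recovery}

Place square $\ell$ in rows $(\ell-1)k+1,\dots,\ell k$. Let an independent fair coin decide whether its first column is $1$ or $2$. Finding $K$ amounts to $m$ independent tests, each between two Gaussians whose means are at distance $\lambda\sqrt{2k}$. With $x=\lambda\sqrt{k/2}$, the average success probability is thus at most $\Phi(x)^m$. If $x\to0$, this is at most $\frac12+o(1)$.

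Now let $0<x^2\le\frac1{20}\log m$. Then $m\ge2$ and $x^2/2+x\le0.3\log m$. For a standard normal $g$, Jensen's inequality gives
\[
\Phi(-x)=\tfrac12e^{-x^2/2}\,\E e^{-x|g|}\ge\tfrac12e^{-x^2/2-x}\ge\tfrac12m^{-0.3}.
\]
Hence $\Phi(x)^m\le\exp(-m^{0.7}/2)<\frac12$.

\subsubsection{Correlated recovery}

Put $G_e=\E_K[\mathbf 1\{e\in K\}L_K]$. Its Hermite expansion is that of $L$, with $p(\operatorname{supp}\nu\cup\{e\})$ in place of $p(\operatorname{supp}\nu)$. For large $n$ we have $n>10k$ and $\eta=10\lambda^2k^2<1$. The bound $T_{d+1}\le\eta T_d$ and Lemma~\ref{l:con} give
\[
\sum_e\|G_e\|^2=\frac1{\lambda^2}\sum_{d\ge0}(d+1)T_{d+1}\le\frac{Q(\emptyset)}{(1-\eta)^2}\le\frac{3\rho^2}{(1-\eta)^2}.
\]
By a change of measure, Cauchy--Schwarz and $mk\le n$,
\[
\E|\hat K\cap K|=\E_{\cH_0}\sum_{e\in\hat K}G_e\le\sqrt{mk^2}\,\frac{\sqrt3\,\rho}{1-\eta}\le mk^2\,\frac{\sqrt{3k/n}}{1-\eta}=o(mk^2).
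\]
This proves the theorem.\qed

\section{Conclusions and future work}

The statistical and low-degree detection bounds of \cite{DHB} follow from a single estimate on conditional inclusion probabilities. In Lemma~\ref{l:Q}, the term $4\rho^2$ gives the threshold of the sum test. The term $d^2\wedge3kd$ accounts for the gap between low-degree and unrestricted tests.

The argument does not give sharp constants or the exact logarithmic factors. Lemma~\ref{l:row} also relies on $mk\le n$, although many more disjoint blocks fit in the matrix. It would be interesting to find an equally short argument for such denser plantings.

\end{document}
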